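\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Short Stability Proof for Learning Parsimonious\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Guenter and Sideris, which justifies removing a unit from a neural network during training. The proof follows one scalar quantity that bounds the probability of the unit being active. While this bound is small, the weights of the unit decay, and their decay keeps the bound from growing. The argument needs no Schur complement, auxiliary constant or general stability theorem. It yields the full original statement, with a weaker stability condition, a larger region of attraction and an exponential rate for the weights. The same two scalar estimates give almost sure convergence of stochastic gradient iterates that remain in the original pruning region, without the ODE method and without Lipschitz gradients.
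\end{abstract}

\section{Introduction}
Deep neural networks often contain many more units than their task requires. Removing the surplus during training saves computation, provided that the removed units would not have become useful later. Guenter and Sideris \cite{GS22} attach to each unit a Bernoulli gate, whose parameter $\theta$ is learned together with the weights $w$ of the unit. Their main theorem \cite[Theorem~5.1]{GS22} concerns the pruned state, in which $w=0$ and $\theta$ equals a small constant $\epsilon_1$. It states that this state is asymptotically stable under the learning dynamics and attracts an explicit ball. A companion result \cite[Theorem~5.2]{GS22} carries the conclusion over to stochastic gradient descent.

\paragraph{Review of existing proofs:}
The proof in \cite{GS22} uses the squared distance to the pruned state as a Lyapunov function. It selects an auxiliary decay rate between two bounds and certifies this rate by the Schur complement test for a block matrix. It then shows that the rate dominates a cross term and concludes by Lyapunov's theorem. The stochastic result is deduced from a theorem on chain transitive sets \cite{Borkar}, which calls for a Lipschitz vector field. Subsequent papers by the same authors study different, projected dynamics for layer pruning \cite{GS24a} and for combined unit and layer pruning \cite{GS24b}; the latter again works with a sum of squares.

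The general tools used below are classical. Adding Lyapunov functions of two subsystems, so that the decay of one cancels its effect on the other, is standard in the theory of integral input-to-state stability \cite{AAS,Ito}. Lyapunov and martingale proofs for stochastic approximation appear in \cite{Gladyshev,RS}; see also \cite{Vidyasagar}. The pathwise treatment of the noise in Appendix~\ref{app:B} is of the kind found in \cite{KC,DLM}. Our contribution is a choice of function that makes the pruning theorem almost immediate.

\paragraph{Overview of proposed proof:}
We measure the displacement of $\theta$ by $|\theta-\epsilon_1|$ rather than by its square. This has three consequences.
\begin{enumerate}
\item The weights can raise $|\theta-\epsilon_1|$ at a rate at most proportional to $\norm{w}^2$, and weight decay lowers $\norm{w}^2$ at a rate of the same form. In a weighted sum $U$ the two terms cancel, so there is no cross term to dominate and no rate to select.
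\item The function $U$ is itself an upper bound for $\theta$. Its monotonicity therefore maintains the one condition that the decay of the weights requires.
\item The factor $1/2$ and the constant $\kappa$ drop out of the stability condition of \cite{GS22}. We also avoid the restriction $\lambda/(\eta+\kappa)<1$, which is imposed in the proof there but not in the statement.
\end{enumerate}

Section~\ref{sec:form} describes the dynamics. Section~\ref{sec:conv} contains the complete proof of the main theorem, followed by the stochastic result, and Section~\ref{sec:concl} gives conclusions. Appendices~\ref{app:A} and~\ref{app:B} check the hypotheses for neural networks and prove the stochastic result; the proof of the main theorem uses neither.

\paragraph{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm and $\bar\sigma(\cdot)$ for the largest singular value. Continuous time is $t$, iterations are indexed by $n$, and data samples by $i$. Most other symbols are those of \cite{GS22}.

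\section{Problem Formulation}\label{sec:form}
A hidden unit has fan-out weights $w_f\in\mathbb R^{d_f}$, fan-in weights $w_b\in\mathbb R^{d_b}$ and a gate $\xi\sim Bernoulli(\theta)$. Let
\[
w=(w_f,w_b),\qquad \phi=\tfrac12\norm{w}^2,\qquad x=(w,\theta)\in\mathcal X=\mathbb R^{d_f+d_b}\times(0,1).
\]
Given $0<\epsilon_1\le 1-\epsilon_2<1$ and a hyper-prior $p(\pi\mid\Gamma)$, let $\pi^\star=\pi^\star(\theta)$ be the minimizer of
\[
J(\pi)=(1-\theta)\log\frac{1-\theta}{1-\pi}+\theta\log\frac{\theta}{\pi}-\log p(\pi\mid\Gamma),
\qquad \epsilon_1\le\pi\le1-\epsilon_2 .
\]
With weight decay $\lambda>0$, the learning dynamics of \cite{GS22} are
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot w_f&=-\lambda w_f-\theta M_1w_b,\\
\dot w_b&=-\lambda w_b-\theta M_2w_f,\\
\dot\theta&=-(C_1-C_0)+f(\theta),
\qquad f(\theta)=\log\frac{(1-\theta)\pi^\star}{\theta(1-\pi^\star)} .
\end{aligned}
\end{equation}
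In a network, $C_1$ and $C_0$ are the expected costs with the unit on and off, and $M_1,M_2$ come from backpropagation (see Appendix~\ref{app:A}). In the main theorem they may be any scalar and matrix functions of the state.

We spell out the regularity that is implicit in \cite{GS22}. The functions $M_1,M_2$ and $C_1-C_0$ are continuous. The hyper-prior is positive and continuous on $[\epsilon_1,1-\epsilon_2]$ and the minimizer $\pi^\star$ is unique, so by compactness $\pi^\star$ is continuous in $\theta$. Since $f$ is defined only on $(0,1)$, all regions are subsets of $\mathcal X$. The \emph{region of attraction} of $x^*=(0,\epsilon_1)$ is the set of initial states from which every maximal solution exists for all $t\ge0$ and tends to $x^*$.

\section{Convergence Results}\label{sec:conv}
The hypotheses of the following theorem are those of \cite[Theorem~5.1]{GS22}. Its first and last assertions together form the conclusion of that theorem.

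\begin{theorem}\label{thm:main}
Assume that, for constants $0<\kappa<\infty$ and $0\le\eta<\infty$,
\begin{align}
|C_1-C_0|&\le\kappa\phi,\label{eq:kappa}\\
\bar\sigma(M_1+M_2^\top)&\le\eta,\label{eq:eta}
\end{align}
and that
\begin{equation}\label{eq:sign}
\pi^\star>\theta\quad\text{for }\theta<\epsilon_1,\qquad
\pi^\star<\theta\quad\text{for }\theta>\epsilon_1 .
\end{equation}
Then $x^*$ is an equilibrium of \eqref{eq:ode}. If $\eta\epsilon_1<\lambda$, it is locally asymptotically stable and its region of attraction contains
\[
\mathcal R=\{x\in\mathcal X:\ \eta\,U(x)<\lambda\},\qquad\text{where}\quad
U=\epsilon_1+|\theta-\epsilon_1|+\frac{\kappa}{\lambda}\,\phi .
\]
Solutions starting in $\mathcal R$ satisfy $\phi(t)\le e^{-\lambda t}\phi(0)$. In particular, if
\begin{equation}\label{eq:GS}
0<\epsilon_1<\frac12\,\frac{\lambda}{\eta+\kappa},
\end{equation}
then $x^*$ is locally asymptotically stable and its region of attraction contains
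\[
\mathcal A=\Big\{x\in\mathcal X:\ \norm{w_f}^2+\norm{w_b}^2+(\theta-\epsilon_1)^2<\Big(\frac{\lambda}{\eta+\kappa}-\epsilon_1\Big)^2\Big\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sign}, the continuous function $f$ has the sign of $\epsilon_1-\theta$. Thus $f(\epsilon_1)=0$, and $x^*$ is an equilibrium by \eqref{eq:kappa}. Also $f(0+)=+\infty$ and $f(1-)=-\infty$, because $\epsilon_1\le\pi^\star\le1-\epsilon_2$.

Using $\norm{w_f}\norm{w_b}\le\phi$ and the sign of $f$, we have along any solution
\begin{align}
\dot\phi=-2\lambda\phi-\theta\,w_f^\top(M_1+M_2^\top)w_b&\le-(2\lambda-\eta\theta)\phi,\label{eq:one}\\
\frac{d}{dt}|\theta-\epsilon_1|&\le\kappa\phi-|f(\theta)|.\label{eq:two}
\end{align}
Derivatives are taken from the right; at $\theta=\epsilon_1$ the left side of \eqref{eq:two} equals $|C_1-C_0|$. In $\mathcal R$ we have $\eta\theta\le\eta U<\lambda$, and therefore
\begin{equation}\label{eq:key}
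\dot\phi\le-\lambda\phi,\qquad \dot U\le-|f(\theta)| .
\end{equation}
Since $U$ cannot increase in its sublevel set $\mathcal R$, a solution starting in $\mathcal R$ stays there, and $\phi(t)\le e^{-\lambda t}\phi(0)$. The solution exists for all $t\ge0$, because $w$ and $C_1-C_0$ stay bounded and the infinite limits of $f$ then keep $\theta$ away from $0$ and $1$.

Now $\phi\to0$ and $U$ decreases to a limit, so $|\theta-\epsilon_1|$ has a limit. If that limit were positive, $|f(\theta)|$ would eventually be bounded below by a positive constant, and \eqref{eq:key} would make $U$ negative. Hence $x(t)\to x^*$. If $\eta\epsilon_1<\lambda$, then $\mathcal R$ is a neighborhood of $x^*$. Stability follows, since the nonincreasing quantity $U-\epsilon_1$ is small exactly when $x$ is close to $x^*$.

Finally, assume \eqref{eq:GS} and put $\theta_o=\lambda/(\eta+\kappa)$, so that $\eta\epsilon_1\le\eta\theta_o<\lambda$. On $\mathcal A$ we have $\epsilon_1+|\theta-\epsilon_1|<\theta_o$ and $\phi<\theta_o^2$. Thus
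\[
\eta U\le\eta\theta_o+\kappa\theta_o\,\frac{\eta\theta_o}{\lambda}<(\eta+\kappa)\theta_o=\lambda,
\]
that is, $\mathcal A\subset\mathcal R$.
\end{proof}

\paragraph{Remark:}
The proof also gives the best possible threshold. For $0<c\le\lambda$, replace $\kappa/\lambda$ by $\kappa/c$ in $U$, and replace $\mathcal R$ by $\{\eta U<2\lambda-c\}$. Then \eqref{eq:key} holds with $c$ in place of $\lambda$. Taking $c$ small shows that $x^*$ is locally asymptotically stable whenever $\eta\epsilon_1<2\lambda$. Hypotheses \eqref{eq:kappa}--\eqref{eq:sign} allow no more. Indeed, for scalar weights with $M_1=M_2=-\eta/2$ and $C_1=C_0$, there are solutions $\theta=\epsilon_1$, $w_f=w_b=s\,e^{(\eta\epsilon_1/2-\lambda)t}$ for every $s\in\mathbb R$.

\medskip
We turn to the hypotheses. Appendix~\ref{app:A} verifies \eqref{eq:kappa} and \eqref{eq:eta} for networks with bounded weights, on any set $\{\phi\le\phi_{max}\}$. As $\phi$ does not increase in $\mathcal R$, the proof above then applies to $\mathcal R\cap\{\phi<\phi_{max}\}$. The next lemma checks \eqref{eq:sign} for the two hyper-priors of \cite{GS22}, by recomputing the minimizers found there.

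\begin{lemma}\label{lem:prior}
The minimizer $\pi^\star$ is unique and satisfies \eqref{eq:sign} for the Flattening hyper-prior $p\propto1/(\gamma+(1-\gamma)\pi)$ with $0<\gamma<1$, and for the Beta hyper-prior $p\propto\pi^{\alpha-1}(1-\pi)^{\beta-1}$ with $0<\alpha<1<\beta$.
\end{lemma}

\begin{proof}
The derivative $J'(\pi)=\frac{\pi-\theta}{\pi(1-\pi)}-\frac{p'}{p}$ has the sign of $\pi-\pi_0$, where
\[
\pi_0=\frac{\gamma\theta}{1-(1-\gamma)\theta}\qquad\text{and}\qquad
\pi_0=\frac{\theta+\alpha-1}{\alpha+\beta-1},
\]
respectively. So $\pi^\star$ is the point of $[\epsilon_1,1-\epsilon_2]$ nearest to $\pi_0$, and $\epsilon_1\le\pi^\star\le\max\{\epsilon_1,\pi_0\}$. In both cases $\pi_0<\theta$, which gives \eqref{eq:sign}.
\end{proof}

Consider now stochastic gradient descent for a network as in Appendix~\ref{app:A}. Let $N$ be the size of the data set. Each iteration draws, independently, a mini-batch of size $B$, the gate $\hat\xi\sim Bernoulli(\theta)$ of the unit, and the gates of the other units. Let $\ell_i(\xi)$ be the loss on the $i$th sample when the gate of the unit is set to $\xi$. The recursion analyzed in \cite{GS22} is
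\begin{equation}\label{eq:sgd}
x(n+1)=x(n)+a(n)g(n),\qquad
g(n)=\begin{bmatrix}
-\lambda w-\hat\xi\,\frac NB\sum_{i=1}^B\nabla_w\ell_i(1)\\[4pt]
f(\theta)-\frac NB\sum_{i=1}^B\big(\ell_i(1)-\ell_i(0)\big)
\end{bmatrix},
\end{equation}
with deterministic stepsizes $a(n)>0$ such that $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. Fix $\phi_{max}>0$ and $0<\theta_l<\epsilon_1<\theta_h<1$, and let
\[
\mathcal B=\{x:\ \phi\le\phi_{max},\ \theta_l\le\theta\le\theta_h\}.
\]

\begin{theorem}\label{thm:sgd}
Assume \eqref{eq:sign}, and let $\kappa,\eta$ satisfy \eqref{eq:kappa} and \eqref{eq:eta} on $\mathcal B$ for all values taken by the other network parameters. Then $x(n)\to x^*$ on almost every sample path along which, for all large $n$, \eqref{eq:sgd} holds and $x(n)$ lies in a compact set $K\subset\mathcal B$ of one of the following kinds:
\begin{enumerate}
\item[(a)] $\eta\theta\le\lambda$ on $K$;
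\item[(b)] $K$ lies in the region of attraction of $x^*$ for \eqref{eq:ode}, the other network parameters being fixed.
\end{enumerate}
The set $K$ may depend on the sample path.
\end{theorem}

The proof is in Appendix~\ref{app:B}. The explicit region $\mathcal A_d$ of \cite[Theorem~5.2]{GS22} is a subset of $\mathcal A\cap\mathcal B$, where $\theta<\lambda/(\eta+\kappa)$ under \eqref{eq:GS}. It is therefore covered by (a) with $K=\mathcal B\cap\{\eta\theta\le\lambda\}$, even while the rest of the network is being trained. Case (b) covers the general region in that theorem under two conventions that its proof in \cite{GS22} also relies on: the system \eqref{eq:ode} is autonomous, and the limit points of the iterates lie in the region. Case (b) makes no claim about iterates that accumulate on the boundary of the region of attraction.

\section{Conclusions}\label{sec:concl}
The stability of a pruned unit follows by adding two scalar inequalities. Weight decay shrinks the weights as long as the gate probability is small, and the shrinking weights can raise that probability by at most $\kappa\phi(0)/\lambda$ in total. This proves the theorem of Guenter and Sideris on a larger region and identifies $\eta\epsilon_1<2\lambda$ as the sharp stability condition under their hypotheses. For bounded stochastic iterates, the resulting criterion involves $\theta$ alone, in agreement with their practical rule of pruning by a threshold on $\theta$.

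\appendix
\section{Conditions (\ref{eq:kappa}) and (\ref{eq:eta}) for Neural Networks}\label{app:A}
We use the assumptions of \cite[Section~2 and Appendix~A]{GS22}. The hidden activations are continuously differentiable, vanish at $0$, and have derivatives bounded by $1$ in absolute value. The loss is the squared error with linear output or the cross-entropy with softmax output. We have $\phi\le\phi_{max}$, and all other weights stay in a fixed bounded set. A random data sample $(x_i,y_i)$ has $\E\norm{x_i}^4<\infty$ and bounded $\E[\norm{y_i}^2\mid x_i]$, as is automatic for a finite data set.

Let $\psi$ be the activation of the unit, $z_b$ its input, and $\delta_f$ the gradient of $\ell_i(1)$ with respect to the pre-activation of the next layer. The chain rule gives
\begin{equation}\label{eq:bp}
\nabla_{w_f}\ell_i(1)=\psi(w_b^\top z_b)\,\delta_f,\qquad
\nabla_{w_b}\ell_i(1)=\psi'(w_b^\top z_b)\,z_b\delta_f^\top w_f .
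\end{equation}
With expectations over the data and the other gates, the coefficients of \eqref{eq:ode} are
\[
C_\xi=N\E\ell_i(\xi),\qquad
M_1=N\E\Big[\frac{\psi(w_b^\top z_b)}{w_b^\top z_b}\,\delta_fz_b^\top\Big],\qquad
M_2=N\E\big[\psi'(w_b^\top z_b)\,z_b\delta_f^\top\big],
\]
where $\psi(s)/s$ is read as $\psi'(0)$ at $s=0$.

The layers have uniformly bounded Jacobians and biases. Hence $z_b$ and the network output $\hat y_i$ are $O(1+\norm{x_i})$, and $\delta_f$ is $O(\norm{\hat y_i-y_i})$. So there is a constant $b>0$, independent of the gates and of the admissible weights, such that
\[
\norm{z_b}\norm{\delta_f}\le R_i:=b\,(1+\norm{x_i})(1+\norm{x_i}+\norm{y_i}),
\qquad \E R_i^2<\infty .
\]
Since $|\psi(s)/s|\le1$ and $|\psi'|\le1$, condition \eqref{eq:eta} holds with $\eta=2N\E R_i$, and $\norm{\nabla_w\ell_i(1)}\le R_i\norm{w}$. Switching the unit off is the same as replacing $w_f$ by $0$. Integrating the first formula of \eqref{eq:bp} along the segment from $0$ to $w_f$ gives
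\[
|\ell_i(1)-\ell_i(0)|\le R_i\norm{w_b}\norm{w_f}\le R_i\phi ,
\]
so \eqref{eq:kappa} holds with $\kappa=N\E R_i$. By dominated convergence, $M_1$ and $M_2$ are continuous and $\nabla_w(C_1-C_0)=(M_1w_b,M_2w_f)$.

Let $\mathcal F(n)$ be the history before the $n$th draw. When $x(n)\in\mathcal B$, the mean $h(n)=\E[g(n)\mid\mathcal F(n)]$ is the right side of \eqref{eq:ode} at the current parameters. As $f$ is bounded on $[\theta_l,\theta_h]$ and $\E R_i^2<\infty$, there is also a constant $S$ such that
\begin{equation}\label{eq:moment}
\norm{h(n)}^2\le\E\big[\norm{g(n)}^2\mid\mathcal F(n)\big]\le S
\qquad\text{whenever }x(n)\in\mathcal B .
\end{equation}

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:B}
\begin{proof}
Let $m(n)=g(n)-h(n)$ if $x(n)\in\mathcal B$, and $m(n)=0$ otherwise. By \eqref{eq:moment}, the partial sums of $\sum a(n)m(n)$ form a martingale with second moments at most $S\sum a(n)^2$. A martingale bounded in $L^2$ converges almost surely. Fix a sample path as in the theorem on which this series converges.

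We first choose a continuously differentiable $V$ on $\mathcal X$ with $V(x^*)=0$ and a continuous $D$, both positive on $K\setminus\{x^*\}$, such that
\begin{equation}\label{eq:drift}
\nabla V(x(n))^\top h(n)\le-D(x(n))\qquad\text{whenever }x(n)\in K .
\end{equation}
In case (a), put $u=|\theta-\epsilon_1|<1$. The estimates \eqref{eq:one} and \eqref{eq:two} give \eqref{eq:drift} with
\[
V=\tfrac12u^2+\frac\kappa\lambda\,\phi,\qquad D=(1-u)\kappa\phi+u|f(\theta)| .
\]
In case (b), take
\[
V=\theta(C_1-C_0)+\lambda\phi-\int_{\epsilon_1}^{\theta}f(s)\,ds,\qquad D=\norm{\nabla V}^2 .
\]
Then \eqref{eq:ode} reads $\dot x=-\nabla V$, which gives \eqref{eq:drift}. A point of $K\setminus\{x^*\}$ is attracted to $x^*$, so it is not an equilibrium and $D>0$ there. At such a point $V$ equals the integral of $D$ along a solution leading to $x^*$, so $V>0$ as well.

Next we absorb the noise into the iterates. For large $n$, let
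\[
\tilde x(n)=x(n)+\sum_{k\ge n}a(k)m(k),\qquad v(n)=V(\tilde x(n)).
\]
Then $\tilde x(n)-x(n)\to0$ and $\tilde x(n+1)=\tilde x(n)+a(n)h(n)$, with $h(n)$ bounded and $a(n)\to0$. Both $V$ and $\nabla V$ are uniformly continuous on a compact neighborhood of $K$ in $\mathcal X$. Therefore $v(n)-V(x(n))\to0$ and $v(n+1)-v(n)\to0$, and the mean value theorem with \eqref{eq:drift} yields
\[
v(n+1)\le v(n)-a(n)\big(D(x(n))-o(1)\big).
\]

Fix $\delta>0$. On the compact set $K\cap\{V\ge\delta\}$ we have $D\ge2\rho$ for some $\rho>0$. For all large $n$, it follows that $v(n+1)\le v(n)+\delta$ and that
\[
v(n)\ge2\delta\quad\Longrightarrow\quad v(n+1)\le v(n)-\rho\,a(n).
\]
Since $\sum a(n)=\infty$, we have $v(n)<2\delta$ for some such $n$, and by induction $v$ stays below $3\delta$ from then on. As $\delta$ is arbitrary, $V(x(n))\to0$. Every limit point of $x(n)$ is thus a zero of $V$ in $K$, and so equals $x^*$.
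\end{proof}

\end{document}
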